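\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\bp}{\{-1,1\}}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Nearly Tight Bounds on the Statistical Query Complexity of Noiseless Halfspaces and Decision Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, how many statistical queries of tolerance $\tau$ are needed to learn a noiseless halfspace in $\R^n$ under a known, worst-case distribution. There are three results. First, we construct a distribution under which even weak learning takes $\exp(\Omega(\tau n/\log(2/\tau)))$ queries. The best earlier bound known to us is $\exp(\Omega(\tau^2n))$. Second, we show that $n^{O(1+\tau n)}$ queries suffice under every distribution. The tolerance at which polynomially many queries become sufficient is therefore $\widetilde\Theta(1/n)$, whereas the VC dimension suggests $1/\sqrt n$. Third, we carry the lower bound over to decision lists on the Boolean cube, with $n^{1-o(1)}$ in place of $n$. We also prove that Boolean halfspaces and decision lists have statistical query dimension $n^{2-o(1)}$. This settles the exponent, which Sherstov's bounds had left between one and two.
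\end{abstract}

\section{Introduction}\label{sec:Intro}

In the statistical query (SQ) model of Kearns \cite{Kearns98}, a learner sees the data only through approximate averages. Its cost is measured by the number of averages it requests and by the error $\tau$, called the tolerance, that it accepts in each (Section \ref{sec:Review} contains the definitions). Halfspaces are among the basic classes that can be learned in this way. Algorithms with polynomially many queries and inverse polynomial tolerance are due to Blum, Frieze, Kannan and Vempala \cite{BFKV98}, Dunagan and Vempala \cite{DV08}, and Feldman, Guzm\'an and Vempala \cite{FGV17}.

Much less is known about how small the tolerance \textit{has} to be. A halfspace in $\R^n$ can be learned to constant error from $O(n)$ examples, and an average over that many examples is accurate to about $1/\sqrt n$. For a fixed distribution of the examples, the best lower bound on the number of queries that we know of is $\exp(\Omega(\tau^2n))$, which points to the same threshold. The classical source of stronger bounds is the SQ dimension of Blum et al.\ \cite{BFJKMR94}. Sherstov \cite{Sherstov08} placed the SQ dimension of halfspaces on $\bp^n$ between $n+1$ and $2(n+1)^2$, leaving a quadratic gap.

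We make three contributions to these questions.
\begin{enumerate}
\item {\bf [A lower bound for halfspaces]} We give one explicit distribution on $\R^n$ under which a learner needs $\exp(\Omega(\tau n/\log(2/\tau)))$ queries merely to find a function having correlation greater than $\tau$ with the target. The labels are noiseless, the queries are arbitrary and adaptive, and the learner knows the distribution. In particular, polynomially many queries require $\tau=O(\log^2n/n)$.

\item {\bf [A nearly matching upper bound]} Under every known distribution, and for every $\tau\le1/32$, halfspaces can be learned to error $1/4$ with $n^{O(1+\tau n)}$ queries. Hence, for $\tau=n^{-\beta}$ with $0<\beta<1$, the query complexity is $\exp(n^{1-\beta+o(1)})$.

\item {\bf [Decision lists on the Boolean cube]} The same estimate of the query complexity holds for halfspaces on $\bp^n$, and even for decision lists. Both classes have SQ dimension $n^{2-o(1)}$. More generally, for fixed $r$, decision lists of width $r$ and polynomial threshold functions of degree $r$ have SQ dimension $n^{2r-o(1)}$, and the tolerance threshold for polynomially many queries is $n^{-r+o(1)}$.
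\end{enumerate}

\subsection{Organization of paper}

Section \ref{sec:Review} recalls the model and the earlier results. The lower bound in $\R^n$ is proved in Section \ref{sec:Lower}, and the upper bound in Section \ref{sec:Upper}. Section \ref{sec:Cube} deals with the Boolean cube: the SQ dimension is treated in Section \ref{ssec:dim} and the query complexity in Section \ref{ssec:query}. The remaining gaps are listed in Section \ref{sec:Conc}.

\section{Review of Statistical Query Learning}\label{sec:Review}

We collect here the definitions and facts that are used later. A broader account is given in the survey \cite{Reyzin20}.

A \textbf{halfspace} is a function $x\mapsto\sign(\IP{w}{x}-\theta)$, where $\sign(0)=1$. All measures and functions on $\R^n$ are assumed to be Borel. Given a probability distribution $\mu$, we write $\IP{f}{g}=\E_\mu[fg]$ and $\|g\|^2=\IP{g}{g}$ for functions. The Euclidean norm of a vector is $|v|$, and $[q]=\{1,\dots,q\}$. We write $\log$ for the binary logarithm.

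\begin{definition}
Let $\mu$ be a distribution on a set $X$, and let $f:X\to\bp$ be the target. A \textbf{statistical query} is a function $\psi:X\times\bp\to[-1,1]$. An oracle of \textbf{tolerance} $\tau$ may answer it with any number within $\tau$ of $\E_\mu\,\psi(x,f(x))$.
\end{definition}

A learner knows $\mu$ and the class containing $f$. It may be randomized and adaptive, and its computation is not counted. It outputs a hypothesis $\hat f:X\to[-1,1]$. We say that it \textbf{achieves} a guarantee if the guarantee holds with probability at least $2/3$ for every target in the class and every oracle. The \textbf{error} of a $\pm1$-valued hypothesis is $\mu(\hat f\ne f)$.

\begin{definition}
The \textbf{query complexity} $Q(\mathcal C,\tau)$ of a class $\mathcal C$ is the least $Q$ such that, for every $\mu$, some learner achieves error at most $1/4$ with $Q$ queries of tolerance $\tau$.
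\end{definition}

\begin{definition}
The \textbf{SQ dimension} of $\mathcal C$ is the largest $M$ for which there are a distribution $\mu$ and $f_1,\dots,f_M\in\mathcal C$ with $|\IP{f_i}{f_j}|\le1/M$ for all $i\ne j$.
\end{definition}

Our proofs quote two published theorems. The first is needed only to see that the bound of Section \ref{ssec:dim} is nearly tight.

\begin{theorem}\label{thm:Sherstov}
(See \cite{Sherstov08}.) The SQ dimension of halfspaces on $\bp^n$ is less than $2(n+1)^2$.
\end{theorem}

\begin{theorem}\label{thm:net}
($\epsilon$-net theorem; see \cite{HW87,BEHW89}.) Given a distribution on the unit ball of $\R^d$ and $0<\gamma\le1/2$, there is a set of $O((d/\gamma)\log(1/\gamma))$ points of the ball that meets every set $\{z:\IP{v}{z}\ge\theta\}$ of probability at least $\gamma$.
\end{theorem}

Lower bounds will be derived from the following standard observation; compare \cite{Kearns98,BFJKMR94,Szorenyi09,Feldman17}.

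\begin{lemma}\label{lem:null}
Suppose that a random target $f$ satisfies $\Pr(|\IP{f}{g}|>\tau)\le\eta$ for every fixed $g:X\to[-1,1]$. If a learner achieves $\IP{f}{\hat f}>\tau$ with $Q$ queries of tolerance $\tau$, then $Q+1\ge2/(3\eta)$.
\end{lemma}

\begin{proof}
Write each query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, so that $|\psi_1|\le1$. Let the oracle answer $\E_\mu\psi_0$ when $|\IP{f}{\psi_1}|\le\tau$, and answer exactly otherwise. Fix the coins of the learner, and consider the run in which every answer is $\E_\mu\psi_0$. It produces at most $Q$ functions $\psi_1$ and one hypothesis, none of which depends on $f$. With probability at least $1-(Q+1)\eta$, all of them have correlation at most $\tau$ with $f$ in absolute value. In that event this run is the actual run, and the learner fails. Averaging over the coins gives $(Q+1)\eta\ge2/3$.
\end{proof}

For instance, let $\mu$ be uniform on the standard basis of $\R^n$, and label the basis vectors at random. Hoeffding's inequality gives $\eta=2e^{-\tau^2n/2}$. This is the earlier lower bound mentioned above, and it says nothing when $\tau\le1/\sqrt n$. In the other direction, the covering bound of Haussler \cite{Haussler95} gives $\exp(O(n))$ queries at a small constant tolerance. A query lower bound obtained from the SQ dimension never exceeds the order of that dimension, so by Theorem \ref{thm:Sherstov} it cannot be superpolynomial for Boolean halfspaces.

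Strong lower bounds are available when the problem is changed. They are known for agnostic learning \cite{DKZ20}, for Massart noise \cite{DK20}, and for intersections of halfspaces (see \cite{PV26}). They are also known for learners that must choose their label-dependent queries without knowing $\mu$ \cite{DF19}. When $\mu$ is hidden, estimating its structure can itself require a small tolerance; compare \cite{DH21}. None of these sources of difficulty is present in our setting.

\section{A New Family of Hard Halfspaces}\label{sec:Lower}

All of our hard targets have the following form. Let $K$ be a finite set, and let $t=(t_k)_{k\in K}$ be a vector of $\pm1$-valued random variables with
\begin{equation}\label{eq:orth}
\E[t_kt_l]=0\qquad(k\ne l).
\end{equation}
An example is a pair $(b,t)$, where the \textbf{site} $b$ is uniform in $[q]$ and independent of $t$. For a map $\phi:[q]\to K$ and signs $s\in\bp^q$, define
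\begin{equation}\label{eq:target}
f_{\phi,s}(b,t)=s_b\,t_{\phi(b)}.
\end{equation}

If $\phi$ is known, learning $f_{\phi,s}$ is the same as learning the labels of $q$ points. If $\phi$ is hidden, a query gains at site $b$ only to the extent that it guesses $\phi(b)$. We shall see that the targets with \textit{increasing} $\phi$ are simultaneously halfspaces. The task is thus to find a random increasing map whose values are hard to guess at more than a few sites. A simple random walk will not do, because after $j$ steps it is concentrated on about $\sqrt j$ values. We use a walk with Cauchy-type steps, which spreads over almost $j$ values.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $q=\lfloor n/3\rfloor$. Let $\mu$ be the distribution of
\begin{equation}\label{eq:embed}
x(b,t)=\big(16^{bk}\,t_k\big)_{k\in[n]}\in\R^n,
\end{equation}
where $(b,t)$ is uniform in $[q]\times\bp^n$. Let $0<\tau<1$. If a learner for halfspaces under $\mu$ achieves $\IP{f}{\hat f}>\tau$ with $Q$ queries of tolerance $\tau$, then
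\[
Q+1\ \ge\ \frac1{12}\exp\left(\frac{\tau n}{350\ln(2/\tau)}\right).
\]
\end{theorem}

\begin{corollary}
A learner for halfspaces under this distribution that achieves $\IP{f}{\hat f}>\tau$ with $n^{O(1)}$ queries must have $\tau=O(\log^2n/n)$. At tolerance $1/\sqrt n$, it needs $\exp(\Omega(\sqrt n/\log n))$ queries.
\end{corollary}

The corollary is immediate, since $\ln(2/\tau)\le\ln(2n)$ for $\tau\ge1/n$. The theorem rests on three lemmas. The first supplies the halfspaces.

\begin{lemma}\label{lem:real}
Let $\phi:[q]\to[n]$ be strictly increasing and let $s\in\bp^q$. There is $w\in\R^n$ such that $\sign\IP{w}{x(b,t)}=f_{\phi,s}(b,t)$ for all $b$ and $t$.
\end{lemma}

\begin{proof}
Define $\alpha(1)=0$ and $\alpha(c+1)=\alpha(c)+(c+\frac12)(\phi(c+1)-\phi(c))$. Put $w_{\phi(c)}=s_c16^{-\alpha(c)}$ for $c\in[q]$, and set the other coordinates of $w$ to zero. Then
\[
\IP{w}{x(b,t)}=\sum_{c=1}^qs_c\,t_{\phi(c)}\,16^{P_b(c)},\qquad P_b(c)=b\phi(c)-\alpha(c).
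\]
The difference
\[
P_b(c+1)-P_b(c)=\big(b-c-\tfrac12\big)\big(\phi(c+1)-\phi(c)\big)
\]
is at least $1/2$ for $c<b$, and at most $-1/2$ for $c\ge b$. Thus $16^{P_b(c)}\le4^{-|b-c|}16^{P_b(b)}$. Since $2\sum_{j\ge1}4^{-j}<1$, the term $c=b$ determines the sign.
\end{proof}

Next we say precisely what it means for $\phi$ to be hard to guess.

\begin{definition}\label{def:scat}
Let $T$ be a positive integer. A random map $\phi$ from $[q]$ to a countable set is \textbf{$(\Gamma,T)$-scattered} if there are $\sigma$-algebras $\F_0\subseteq\dots\subseteq\F_q$ and constants $\rho(a,b)$ such that:
\begin{enumerate}
\item $\phi(b)$ is $\F_b$-measurable for every $b$;
\item $\Pr(\phi(b)=k\mid\F_a)\le\rho(a,b)$ for all $0\le a<b\le q$ and all $k$;
\item $1+\sum_{b=a+1}^{\min(a+T,q)}\rho(a,b)\le\Gamma$ for all $0\le a\le q$.
\end{enumerate}
\end{definition}

The moment computation in the next proof is the one behind Khas'minskii's lemma \cite{Khas59}.

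\begin{lemma}\label{lem:tail}
Let $\phi$ be $(\Gamma,T)$-scattered, and suppose that the event $\mathcal E=\{\phi([q])\subseteq K\}$ has probability at least $1/2$. Let $s$ be uniform in $\bp^q$ and independent of $\phi$. Then, for every function $g(b,t)$ with values in $[-1,1]$ and every $\tau>0$,
\[
\Pr\big(|\IP{f_{\phi,s}}{g}|>\tau\ \big|\ \mathcal E\big)\le4\cdot2^{\lceil q/T\rceil}\exp\big(-\tau q/\sqrt\Gamma\big).
\]
\end{lemma}

\begin{proof}
Put $g_b(k)=\E_t[g(b,t)t_k]$ for $k\in K$, and $g_b(k)=0$ for $k\notin K$. By \eqref{eq:orth} and Bessel's inequality, $\sum_kg_b(k)^2\le1$ for each $b$. Define
\[
W=\sum_{b=1}^qs_b\,g_b(\phi(b)),\qquad Z_b=g_b(\phi(b))^2.
\]
On $\mathcal E$ we have $W=q\IP{f_{\phi,s}}{g}$. We first bound the tail of $W$ without conditioning on $\mathcal E$.

The variable $Z_b$ is $\F_b$-measurable and lies in $[0,1]$. For $a<b$,
\[
\E[Z_b\mid\F_a]=\sum_kg_b(k)^2\Pr(\phi(b)=k\mid\F_a)\le\rho(a,b).
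\]
Fix $a$, and let $I=\{a+1,\dots,\min(a+T,q)\}$ and $Z_I=\sum_{b\in I}Z_b$. For every $c\in\{a\}\cup I$, the third part of Definition \ref{def:scat} gives
\begin{equation}\label{eq:future}
\E\Big[\sum_{b\in I,\ b\ge c}Z_b\ \Big|\ \F_c\Big]\le\Gamma.
\end{equation}
For $j\ge1$ we have
\[
Z_I^{\,j}\le j!\sum_{b_1\le\dots\le b_j}Z_{b_1}\cdots Z_{b_j},
\]
with all indices in $I$. Sum over $b_j$ using \eqref{eq:future} with $c=b_{j-1}$, then over $b_{j-1}$, and so on, ending with $c=a$. This gives $\E[Z_I^{\,j}\mid\F_a]\le j!\,\Gamma^j$, and therefore
\[
\E\big[e^{Z_I/(2\Gamma)}\mid\F_a\big]\le\sum_{j\ge0}2^{-j}=2.
\]
Now cut $[q]$ into $\lceil q/T\rceil$ consecutive intervals of this type, and apply the last bound to each, beginning with the final interval. Using $\cosh u\le e^{u^2/2}$ to average over $s$, we get
\[
\E\,e^{\pm W/\sqrt\Gamma}\le\E\exp\Big(\frac1{2\Gamma}\sum_{b=1}^qZ_b\Big)\le2^{\lceil q/T\rceil}.
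\]
By Markov's inequality, $\Pr(|W|>\tau q)\le2\cdot2^{\lceil q/T\rceil}e^{-\tau q/\sqrt\Gamma}$. Conditioning on $\mathcal E$ at most doubles this probability.
\end{proof}

The third lemma provides an increasing map that is scattered and has a short range.

\begin{lemma}\label{lem:walk}
For every integer $T\ge3$, there is a random strictly increasing map $\phi$ from $[q]$ to the positive integers that is $(25\ln^2T,T)$-scattered and satisfies $\Pr(\phi(q)\le3q)\ge1/2$.
\end{lemma}

\begin{proof}
Let $\kappa=1/(4\ln T)$. Let $Y$ take the value $i$ with probability $\kappa/i^2$ for $1\le i\le T$, and the value $0$ otherwise. Since $\ln T\ge1$,
\[
\Pr(Y=0)\ge1-\frac{\kappa\pi^2}6\ge\frac12,\qquad\E Y\le\kappa(1+\ln T)\le\frac12.
\]
Take independent copies $Y_1,Y_2,\dots$ of $Y$, and put $\phi(b)=b+Y_1+\dots+Y_b$. Then $\phi$ is strictly increasing and $\E\phi(q)\le3q/2$. Markov's inequality gives the claim about $\phi(q)$.

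Let $\chi(\theta)$ be the characteristic function of $Y$. Keeping only the outcomes in which exactly one of $Y_1,Y_2$ vanishes, we obtain
\[
1-|\chi(\theta)|^2=\E\big[1-\cos\big(\theta(Y_1-Y_2)\big)\big]\ge\kappa\sum_{i=1}^T\frac{1-\cos(i\theta)}{i^2}.
\]
Suppose that $\pi/T\le|\theta|\le\pi$. There are at least $\pi/(2|\theta|)$ positive integers $i\le\pi/|\theta|$, and all are at most $T$. Each contributes at least $2\theta^2/\pi^2$ to the sum, because $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$. Hence $1-|\chi(\theta)|^2\ge\kappa|\theta|/\pi$, and so $|\chi(\theta)|\le e^{-\kappa|\theta|/(2\pi)}$. For $|\theta|<\pi/T$ we use $|\chi(\theta)|\le1$. Fourier inversion now shows that, for every $j\ge1$ and every integer $k$,
\[
\Pr(Y_1+\dots+Y_j=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}|\chi(\theta)|^j\,d\theta\le\frac1T+\frac2{\kappa j}.
\]
Let $\F_a$ be generated by $Y_1,\dots,Y_a$. We may then take $\rho(a,b)=1/T+2/(\kappa(b-a))$. The quantity in the third part of Definition \ref{def:scat} is at most $2+8\ln T\,(1+\ln T)\le25\ln^2T$.
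\end{proof}

\begin{proof}
(Of Theorem \ref{thm:lower}.) Let $T=\lceil100/\tau^2\rceil$ and $K=[n]$. Draw $\phi$ from Lemma \ref{lem:walk}, conditioned on $\phi(q)\le n$, and draw $s$ uniformly. By Lemma \ref{lem:real}, $f_{\phi,s}$ is a halfspace on the support of $\mu$. Any $g:\R^n\to[-1,1]$ becomes a function of $(b,t)$ through \eqref{eq:embed}. Thus Lemma \ref{lem:tail} gives
\[
\Pr(|\IP{f}{g}|>\tau)\le8\exp\Big(\frac qT-\frac{\tau q}{5\ln T}\Big)\le8\exp\Big(-\frac{\tau q}{10\ln T}\Big),
\]
where the second step uses $T/\ln T\ge\sqrt T\ge10/\tau$. Finally, $q\ge n/5$ and $\ln T\le\ln(101/\tau^2)\le7\ln(2/\tau)$. The theorem follows from Lemma \ref{lem:null}.
\end{proof}

\section{A Nearly Matching Learning Algorithm}\label{sec:Upper}

We now show that the dependence on $\tau n$ in Theorem \ref{thm:lower} is the correct one. In this section $C$ denotes an absolute constant that may change from line to line, and
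\[
\sigma=\frac1{2(n+1)}.
\]

\begin{theorem}\label{thm:upper}
Let $\mu$ be any distribution on $\R^n$, and let $0<\epsilon,\tau\le1$. There is a deterministic learner for halfspaces under $\mu$ that makes at most
\[
(2n/\epsilon)^{C(1+\tau n/\epsilon^3)}
\]
queries of tolerance $\tau$, and achieves error at most $\epsilon+4\tau$.
\end{theorem}

\begin{corollary}\label{coro:main}
Let $\mathcal H_n$ be the class of halfspaces in $\R^n$, $n\ge3$. For $0<\tau\le1/32$,
\[
\frac{\tau n}{350\ln(2/\tau)}-\ln12\ \le\ \ln\big(Q(\mathcal H_n,\tau)+1\big)\ \le\ C(1+\tau n)\ln n.
\]
\end{corollary}

For the corollary, take $\epsilon=1/8$ in Theorem \ref{thm:upper}. Theorem \ref{thm:lower} applies because error at most $1/4$ means correlation at least $1/2$.

The idea of the algorithm is as follows. Any hypothesis with large squared loss can be improved by $\Omega(1/n)$ using one of polynomially many moves. When $\tau\gg1/n$ the oracle cannot detect a single improvement, so the learner tries all sequences of $O(\tau n)$ moves.

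\subsection{Reweighting the Distribution}

Our first lemma plays the part of Forster's transform \cite{Forster02}, which has been applied to learning halfspaces in \cite{DTK23}. Its proof is a version, for arbitrary measures, of the leverage score reweighting of Cohen et al.\ \cite{CLMMPS15}.

\begin{lemma}\label{lem:iso}
Let $\nu$ be a distribution on $\R^n$. There are a nonzero subspace $V\subseteq\R^{n+1}$ and a map $z:\R^n\to V$ such that:
\begin{enumerate}
\item $|z(x)|\le1$ for all $x$, and $\E_\nu[zz^\top]=\sigma I_V$;
\item for every halfspace $f$, there is a unit vector $u\in V$ with $f(x)\IP{u}{z(x)}\ge0$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde x=(x,1)/|(x,1)|$. Starting from $\omega_0\equiv1$, define
\[
\Sigma_j=\E_\nu[\omega_j\tilde x\tilde x^\top]+2^{-j}I,\qquad
\omega_{j+1}(x)=\min\Big\{1,\frac1{\sigma\,\tilde x^\top\Sigma_j^{-1}\tilde x}\Big\}.
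\]
We have $\omega_1\le\omega_0$. If $\omega_j\le\omega_{j-1}$, then $\Sigma_j\preceq\Sigma_{j-1}$, and hence $\omega_{j+1}\le\omega_j$. So the $\omega_j$ decrease pointwise to a limit $\omega$, and $\Sigma_j$ converges to $\Sigma=\E_\nu[\omega\tilde x\tilde x^\top]$.

The function $\omega_j\tilde x^\top\Sigma_j^{-1}\tilde x$ has mean $\operatorname{tr}(I-2^{-j}\Sigma_j^{-1})\le n+1$. It is at least $1/\sigma$ wherever $\omega_{j+1}<1$, because $\omega_j\ge\omega_{j+1}$. Therefore $\nu(\omega_{j+1}<1)\le1/2$. These sets increase to $\{\omega<1\}$, so $\nu(\omega=1)\ge1/2$ and $\Sigma\ne0$. Let $V$ be the range of $\Sigma$.

By definition, $\sigma\omega_{j+1}(x)\tilde x\tilde x^\top\preceq\Sigma_j$ for every $x$. In the limit, $\sigma\omega(x)\tilde x\tilde x^\top\preceq\Sigma$. It follows that $\sqrt{\omega(x)}\,\tilde x\in V$, and that
\[
z(x)=\Sigma^{-1/2}\sqrt{\sigma\omega(x)}\,\tilde x
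\]
has norm at most one, the inverse being taken on $V$. The identity $\E_\nu[zz^\top]=\sigma I_V$ follows from the definition of $\Sigma$.

Write a halfspace as $f(x)=\sign\IP{w}{\tilde x}$, and note that
\[
\IP{\Sigma^{1/2}w}{z(x)}=\sqrt{\sigma\omega(x)}\,\IP{w}{\tilde x}.
\]
If $\Sigma^{1/2}w\ne0$, we normalize this vector to obtain $u$. Otherwise $\IP{w}{\tilde x}=0$, and so $f(x)=1$, wherever $\omega(x)>0$. In that case we replace $w$ by the last standard basis vector $w'$. Since $\IP{w'}{\tilde x}>0$ for every $x$, the vector $\Sigma^{1/2}w'$ is nonzero, and its normalization has the required property.
\end{proof}

\begin{lemma}\label{lem:dict}
Let $\nu,V,z$ be as in Lemma \ref{lem:iso}, and let $0<\delta\le1$. There is a set $\mathcal Z$ of at most $(2n/\delta)^C$ vectors in the unit ball of $V$ with the following property. If $f$ is a halfspace and $R$ is a function with $\delta\le fR\le2$ almost everywhere under $\nu$, then some $\zeta\in\mathcal Z$ satisfies
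\[
\E_\nu\big[R\,\IP{\zeta}{z}\big]\ge\delta\sigma/2.
\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:net} to the law of $z$ with $\gamma=\delta\sigma^2/8$. Let $\mathcal Z$ consist of the resulting points and their negatives.

Given $f$ and $R$, take $u$ from Lemma \ref{lem:iso}, and put $v=\E_\nu[Rz]$ and $A=\E_\nu|\IP{u}{z}|$. Then
\[
|v|\le2,\qquad A\ge\E_\nu\IP{u}{z}^2=\sigma,\qquad\IP{u}{v}=\E_\nu\big[fR\,|\IP{u}{z}|\big]\ge\delta A.
\]
Let $p=\nu(|\IP{z}{v}|\ge\delta\sigma/2)$. Since $\E_\nu[zz^\top]=\sigma I_V$,
\[
\sigma\delta A\le\sigma\IP{u}{v}=\E_\nu\big[\IP{u}{z}\IP{z}{v}\big]\le\frac{\delta\sigma}2A+2p.
\]
Thus $p\ge\delta\sigma A/4\ge2\gamma$. One of the two events $\pm\IP{z}{v}\ge\delta\sigma/2$ therefore has probability at least $\gamma$. Consequently some $\zeta\in\mathcal Z$ has $\IP{\zeta}{v}\ge\delta\sigma/2$, which is the assertion.
\end{proof}

\subsection{Descent on the Squared Loss}

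For a target $f$ and a function $g:\R^n\to[-1,1]$, let $\Loss(g)=\|f-g\|^2$. We decrease this loss by clipped additive steps, following Feldman \cite{Feldman12}.

\begin{lemma}\label{lem:step}
Let $\delta=\epsilon/5$ and $\Delta=\delta^3\sigma/4$. For every $g:\R^n\to[-1,1]$, there is a set $S(g)$ of at most $(2n/\epsilon)^C$ functions into $[-1,1]$, which contains $g$ and depends only on $\mu$, $g$ and $\epsilon$, with the following property. For every halfspace $f$ with $\Loss(g)>\epsilon$, some $g'\in S(g)$ has $\Loss(g')\le\Loss(g)-\Delta$.
\end{lemma}

\begin{proof}
Let $U=\{x:|g(x)|\le1-\delta\}$. There are two cases, and which one holds does not depend on $f$.

Suppose first that $\mu(U)\ge\delta$. Apply Lemmas \ref{lem:iso} and \ref{lem:dict} to $\nu=\mu(\cdot\mid U)$. Let $S(g)$ consist of $g$ and the functions $g+(\delta/2)\mathbf 1_U\IP{\zeta}{z}$, $\zeta\in\mathcal Z$, each clipped to $[-1,1]$. Clipping cannot increase the loss. The residual $R=f-g$ satisfies $\delta\le fR\le2$ on $U$. For the vector $\zeta$ supplied by Lemma \ref{lem:dict}, we have $\E_\nu\IP{\zeta}{z}^2\le\sigma$, so the loss decreases by at least
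\[
\mu(U)\Big(\delta\cdot\frac{\delta\sigma}2-\frac{\delta^2}4\,\sigma\Big)\ge\frac{\delta^3\sigma}4.
\]

Suppose next that $\mu(U)<\delta$, and let $S(g)=\{g,(1-\delta)g\}$. Now $\|g\|^2\ge(1-\delta)^3\ge1-3\delta$. If $\Loss(g)>5\delta$, then
\[
\IP{g-f}{g}=\tfrac12\big(\Loss(g)+\|g\|^2-1\big)\ge\delta.
\]
Hence
\[
\Loss((1-\delta)g)=\Loss(g)-2\delta\IP{g-f}{g}+\delta^2\|g\|^2\le\Loss(g)-\delta^2,
\]
and $\delta^2\ge\Delta$.
\end{proof}

\begin{proof}
(Of Theorem \ref{thm:upper}.) Put $J=\lceil8\tau/\Delta\rceil$. Let $S^J(g)$ be the set of functions that can be reached from $g$ by $J$ successive applications of $S$. Since a move may leave the function unchanged, Lemma \ref{lem:step} shows that some member of $S^J(g)$ has loss at most $\max\{\epsilon,\Loss(g)-J\Delta\}$.

The learner starts from $g=0$, which has loss one. In each round it asks the query $yg'(x)$ for every $g'\in S^J(g)$. As $\Loss(g')=1-2\IP{f}{g'}+\|g'\|^2$ and $\mu$ is known, the answer determines $\Loss(g')$ to within $2\tau$. The learner replaces $g$ by the function with the smallest estimated loss. Because $J\Delta-4\tau\ge J\Delta/2\ge\Delta/2$, the new loss is at most
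\[
\max\{\epsilon,\Loss(g)-J\Delta\}+4\tau\le\max\{\epsilon+4\tau,\ \Loss(g)-\Delta/2\}.
\]
After $\lceil2/\Delta\rceil$ rounds, $\Loss(g)\le\epsilon+4\tau$. The learner outputs $\sign(g)$, whose error is at most $\Loss(g)$. It has made at most $\lceil2/\Delta\rceil(2n/\epsilon)^{CJ}$ queries, and $1/\Delta=O(n/\epsilon^3)$.
\end{proof}

\section{Constructions on the Boolean Cube}\label{sec:Cube}

\subsection{Problem Statement and Motivation}

The points \eqref{eq:embed} have coordinates of very different magnitudes, and Lemma \ref{lem:real} depends on this. One might suspect that the hardness disappears when every coordinate is a single bit. We show that it survives with a loss of $n^{o(1)}$, even for a small subclass of halfspaces.

A \textbf{decision list of width $r$} on $\bp^n$ \cite{Rivest87} is a finite sequence of rules. Each rule consists of a conjunction of at most $r$ literals and an output in $\bp$, and the last conjunction is empty. The list returns the output of the first rule whose conjunction is satisfied. Multiply the indicator of the $j$-th conjunction by $2^{-j}$ times its output, and sum over $j$. This expresses the list as the sign of a polynomial of degree at most $r$, that is, as a \textbf{polynomial threshold function of degree $r$}. In particular, decision lists of width one are halfspaces.

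There are at most $n^r$ nonconstant multilinear monomials of degree at most $r$, and they take values in $\bp$. Using them as coordinates, Theorems \ref{thm:Sherstov} and \ref{thm:upper} give the following bounds for both classes, for fixed $r$ and $\tau\le1/32$:
\begin{equation}\label{eq:cubeupper}
\text{SQ dimension}=O(n^{2r}),\qquad Q(\mathcal C,\tau)\le n^{O(1+\tau n^r)}.
\end{equation}
We shall prove that both are nearly attained. Throughout this section $r$ is fixed, $n$ is sufficiently large in terms of $r$, and implied constants may depend on $r$.

The obvious way to make \eqref{eq:embed} Boolean is to use one variable for every possible value of every coordinate, but this squares the dimension. We therefore place the sites in a grid of high dimension, on which an inner product takes far fewer values than there are sites. That counting device goes back to Behrend \cite{Behrend46}.

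\subsection{Decision Lists from Monotone Maps}

Let $D=rd$ and $K=\{0,\dots,m-1\}^D$. Assign to each site $b$ a fixed position $y(b)\in K$. The following condition replaces the requirement that $\phi$ be increasing.

\begin{definition}\label{def:mono}
A map $\phi$ from the sites to $K$ is \textbf{monotone} if there is a real function $\alpha$ on the sites such that, for every site $b$, the function
\[
P_b(c)=\IP{\phi(c)}{y(b)}-\alpha(c)
\]
has its unique maximum at $c=b$.
\end{definition}

Split each $k\in K$ into $r$ blocks $k^1,\dots,k^r$ of length $d$. Take independent uniform signs $t^i_v$ for $i\in[r]$ and $v\in\{0,\dots,m-1\}^d$, and set
\[
t_k=\prod_{i=1}^rt^i_{k^i}.
\]
These products satisfy \eqref{eq:orth}. From now on $t$ stands for the whole collection $(t^i_v)$, which makes no difference to \eqref{eq:target} or to the proof of Lemma \ref{lem:tail}.

\begin{lemma}\label{lem:list}
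Suppose that $2Dm^{d+2}\le n$. There is a map $(b,t)\mapsto x(b,t)\in\bp^n$ such that, for every monotone $\phi$ and every $s$, the function $f_{\phi,s}$ is computed from $x(b,t)$ by a decision list of width $r$.
\end{lemma}

\begin{proof}
Introduce a variable $x_{i,v,\ell,o}$ for each
\[
i\in[r],\quad v\in\{0,\dots,m-1\}^d,\quad\ell\in\{0,\dots,dm^2-1\},\quad o\in\bp.
\]
There are $2Dm^{d+2}$ of them, and the remaining coordinates are held constant. In $x(b,t)$, this variable is true exactly when $\ell=\IP{v}{y(b)^i}$ and $o=t^i_v$.

Let $\phi$ be monotone, with $\alpha$ as in Definition \ref{def:mono}. For each site $c$ and each choice of $\ell_1,\dots,\ell_r$ and $o_1,\dots,o_r$, form the rule
\[
\text{if }\ \bigwedge_{i=1}^rx_{i,\phi(c)^i,\ell_i,o_i}\ \text{ then output }\ s_c\prod_{i=1}^ro_i,
\]
and give it the priority $\ell_1+\dots+\ell_r-\alpha(c)$. List the rules by decreasing priority, breaking ties arbitrarily, and add any default rule.

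On the input $x(b,t)$, exactly one rule belonging to each site $c$ is satisfied. It has priority $P_b(c)$ and output $s_ct_{\phi(c)}$. The first of these rules is the one with $c=b$.
\end{proof}

\subsection{The Statistical Query Dimension}\label{ssec:dim}

For the SQ dimension, translations provide enough monotone maps. The use of a quadratic weight to single out the index $a+b$ also appears in Strassen's degeneration of the matrix multiplication tensor \cite{Strassen87}.

\begin{theorem}\label{thm:dim}
There is a distribution on $\bp^n$ under which at least $n^{2r}2^{-O(\sqrt{\log n})}$ decision lists of width $r$ are pairwise orthogonal.
\end{theorem}

\begin{corollary}
On $\bp^n$, decision lists of width $r$ and polynomial threshold functions of degree $r$ have SQ dimension $n^{2r-o(1)}$. In particular, the exponent $2$ in Theorem \ref{thm:Sherstov} cannot be lowered.
\end{corollary}

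\begin{proof}
Take $B=\{0,\dots,2^h-1\}^D$ as the set of sites, so that $q=2^{Dh}$. Let $y(b)=b$ and $m=2^{h+1}$. For $a\in B$, define $\phi_a(b)=a+b$. With $\alpha(c)=|c|^2/2$, we have
\[
P_b(c)=\IP{a}{b}+\tfrac12|b|^2-\tfrac12|b-c|^2,
\]
so $\phi_a$ is monotone. Let $s$ range over the rows of a Hadamard matrix of order $q$, which exists because $q$ is a power of two. By \eqref{eq:orth}, the inner product $\IP{f_{\phi_a,s}}{f_{\phi_{a'},s'}}$ is zero if $a\ne a'$, and is $q^{-1}\sum_bs_bs'_b$ if $a=a'$. We have therefore found $q^2$ pairwise orthogonal functions.

Let $L=\log n$ and $d=\lceil\sqrt L\rceil$. Choose the largest $h$ with $2D\,2^{(h+1)(d+2)}\le n$, so that Lemma \ref{lem:list} applies. Then $1\le h\le\sqrt L$, and maximality gives $\log(2D)+(h+2)(d+2)>L$. Hence $dh\ge L-O(\sqrt L)$, and $q^2=2^{2rdh}\ge n^{2r}2^{-O(\sqrt L)}$. This proves the theorem. The corollary follows on combining it with \eqref{eq:cubeupper}.
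\end{proof}

\subsection{The Query Complexity}\label{ssec:query}

There are only polynomially many translations, so a learner can try them all. To obtain the analogue of Theorem \ref{thm:lower}, we shift clusters of sites independently at every scale.

\begin{theorem}\label{thm:cube}
There is a distribution on $\bp^n$ with the following property for every $0<\tau<1$. If a learner for decision lists of width $r$ achieves $\IP{f}{\hat f}>\tau$ with $Q$ queries of tolerance $\tau$, then
\[
Q+1\ \ge\ \frac1{12}\exp\Big(\tau\,n^r\,2^{-O(\sqrt{\log n\log\log n})}\Big).
\]
\end{theorem}

\begin{corollary}
Let $\mathcal C$ be the class of decision lists of width $r$, or of polynomial threshold functions of degree $r$, on $\bp^n$. For fixed $0<\beta<r$,
\[
Q(\mathcal C,n^{-\beta})=\exp\big(n^{r-\beta+o(1)}\big).
\]
\end{corollary}

The corollary follows from the theorem and \eqref{eq:cubeupper}. The random maps needed for the theorem are provided by the next lemma.

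\begin{lemma}\label{lem:tree}
Let $D,h\ge1$, $q=2^{Dh}$ and $m=9Dh^22^h$. There are fixed positions $y(b)\in K$ for $q$ sites, and a random map $\phi$ from the sites to $K$, such that $\phi$ is always monotone and is $(1+h2^D,q)$-scattered.
\end{lemma}

\begin{proof}
A site is a sequence $b=(b_0,\dots,b_{h-1})$ with each $b_j\in\{0,1\}^D$. For $0\le j<h$, let $G_j(b)$ be the set of sites that agree with $b$ in all entries of index at least $j$. We call it a \textbf{cluster of level $j$}; it has $2^{jD}$ elements. Define
\[
y_j(b)=\sum_{i=j}^{h-1}(i+1)2^i\,b_i,\qquad y(b)=y_0(b).
\]
For each cluster $G$ of level $j$, let $\xi_G$ be uniform in $\{0,\dots,2^j-1\}^D$, independently for all clusters. Put
\[
\phi(b)=8Dh\,y(b)+\sum_{j=0}^{h-1}\xi_{G_j(b)}.
\]
We use repeatedly the identity
\begin{equation}\label{eq:digits}
\sum_{i=0}^{j-1}(i+1)2^i=(j-1)2^j+1.
\end{equation}
It shows that the coordinates of $y(b)$ lie in $[0,h2^h]$. Those of $\phi(b)$ are thus nonnegative integers less than $8Dh^22^h+2^h\le m$. So both vectors lie in $K$.

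To prove monotonicity, take
\[
\alpha(c)=4Dh\,|y(c)|^2+\sum_{j=0}^{h-1}\IP{\xi_{G_j(c)}}{y_j(c)}.
\]
Then
\[
P_b(c)=4Dh\big(|y(b)|^2-|y(b)-y(c)|^2\big)+\sum_{j=0}^{h-1}\IP{\xi_{G_j(c)}}{y(b)-y_j(c)}.
\]
Let $c\ne b$, and let $J$ be the largest index with $b_J\ne c_J$. The summands with $j>J$ are the same in $P_b(c)$ and $P_b(b)$. The summands of $P_b(b)$ with $j\le J$ are nonnegative, being inner products of nonnegative vectors. By \eqref{eq:digits}, for $j\le J$ every coordinate of $y(b)-y_j(c)$ is at most $J2^{J+1}+1\le h2^{J+1}$. Hence the summands of $P_b(c)$ with $j\le J$ add up to at most
\[
\sum_{j=0}^JD\,2^j\,h2^{J+1}<4Dh\,4^J.
\]
On the other hand, consider a coordinate in which $b_J$ and $c_J$ differ. Using \eqref{eq:digits} again,
\[
|y(b)-y(c)|\ge(J+1)2^J-\big((J-1)2^J+1\big)\ge2^J.
\]
Therefore $P_b(c)-P_b(b)<-4Dh\,4^J+4Dh\,4^J=0$.

It remains to show that $\phi$ is scattered. Identify the sites with $[q]$ in lexicographic order, with $b_{h-1}$ the most significant entry. Every cluster is then an interval. Let $\F_a$ be generated by the $\xi_G$ for which $G$ meets $\{1,\dots,a\}$. Clearly $\phi(b)$ is $\F_b$-measurable.

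Let $1\le a<b$, and let $J$ be the largest index at which these two sites differ. The interval $G_J(b)$ contains $b$ but not $a$, so it lies entirely after $a$. Its shift is therefore not among the generators of $\F_a$. Conditioning on all the other shifts shows that we may take $\rho(a,b)=2^{-JD}$. For given $a$ and $J$ there are at most $2^{(J+1)D}$ such sites $b$, and hence $\sum_{b>a}\rho(a,b)\le h2^D$. For $a=0$, the shift of $G_{h-1}(b)$ gives $\rho(0,b)=2^{-(h-1)D}$, and these numbers add up to $2^D$.
\end{proof}

\begin{proof}
(Of Theorem \ref{thm:cube}.) Let $L=\log n$, $d=\lceil\sqrt{L/\log L}\rceil$ and $D=rd$. Choose the largest $h$ for which
\[
2D\big(9Dh^22^h\big)^{d+2}\le n.
\]
For large $n$ the value $h=1$ is admissible, and every admissible value satisfies $h\le L/d\le\sqrt{L\log L}$. Since $h+1$ is not admissible, $L\le dh+2h+O(d\log L)$. Thus $dh\ge L-O(\sqrt{L\log L})$. With $q=2^{rdh}$ and $\Gamma=1+h2^D$, it follows that
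\[
q/\sqrt\Gamma\ge n^r\,2^{-O(\sqrt{L\log L})}.
\]

Take $y$ and $\phi$ from Lemma \ref{lem:tree}, and let $s$ be uniform and independent of $\phi$. Let $\mu$ be the law of the point $x(b,t)$ in Lemma \ref{lem:list}; it does not depend on $\phi$ or $s$. By that lemma, every $f_{\phi,s}$ is a decision list of width $r$ on the support of $\mu$. Lemma \ref{lem:tail}, with $T=q$, gives
\[
\Pr(|\IP{f_{\phi,s}}{g}|>\tau)\le8\exp\big(-\tau q/\sqrt\Gamma\big)
\]
for every $g:\bp^n\to[-1,1]$. Now apply Lemma \ref{lem:null}.
\end{proof}

\section{Conclusions}\label{sec:Conc}

Under a known, worst-case distribution, the logarithm of the number of statistical queries needed to learn a halfspace is governed by $\tau n$. Polynomially many queries suffice at tolerance of order $1/n$, and do not suffice at any tolerance of larger order than $\log^2n/n$. Up to a factor $n^{o(1)}$, the same threshold holds for decision lists on the Boolean cube, and Sherstov's quadratic bound on the SQ dimension is attained there.

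Several points are not settled by these results. The two sides of Corollary \ref{coro:main} differ by a factor of order $\log n\cdot\log(1/\tau)$ when $\tau n$ is large. We have determined the exponent of the SQ dimension on the cube, but not whether the factor $2^{O(\sqrt{\log n})}$ in Theorem \ref{thm:dim} can be removed. The lower bounds concern Kearns' oracle with additive tolerance, and we make no corresponding claim for the variance-sensitive oracle of \cite{FGRVX17}. Finally, the lower bounds also apply to learners that do not know the distribution, whereas Theorem \ref{thm:upper} uses that knowledge and counts only queries. We do not know whether its trade-off can be achieved when the distribution, too, is accessible only through statistical queries.

\begin{thebibliography}{99}

\bibitem{Behrend46} F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~32, 1946.

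\bibitem{BFKV98} A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala, ``A polynomial-time algorithm for learning noisy linear threshold functions,'' \emph{Algorithmica}, vol.~22, 1998.

\bibitem{BFJKMR94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich, ``Weakly learning DNF and characterizing statistical query learning using Fourier analysis,'' in \emph{Proc. STOC}, 1994.

\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.

\bibitem{CLMMPS15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015.

\bibitem{DF19} A.~Daniely and V.~Feldman, ``Locally private learning without interaction requires separation,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{DK20} I.~Diakonikolas and D.~M. Kane, ``Near-optimal statistical query hardness of learning halfspaces with Massart noise,'' arXiv:2012.09720, 2020.

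\bibitem{DKZ20} I.~Diakonikolas, D.~M. Kane, and N.~Zarifis, ``Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals,'' arXiv:2006.16200, 2020.

\bibitem{DTK23} I.~Diakonikolas, C.~Tzamos, and D.~M. Kane, ``A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning,'' in \emph{Proc. STOC}, 2023.

\bibitem{DH21} R.~Dudeja and D.~Hsu, ``Statistical query lower bounds for tensor PCA,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{DV08} J.~Dunagan and S.~Vempala, ``A simple polynomial-time rescaling algorithm for solving linear programs,'' \emph{Math. Program.}, vol.~114, 2008.

\bibitem{Feldman12} V.~Feldman, ``A complete characterization of statistical query learning with applications to evolvability,'' \emph{J. Comput. System Sci.}, vol.~78, 2012.

\bibitem{Feldman17} V.~Feldman, ``A general characterization of the statistical query complexity,'' in \emph{Proc. COLT}, 2017; arXiv:1608.02198.

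\bibitem{FGRVX17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao, ``Statistical algorithms and a lower bound for detecting planted cliques,'' \emph{J. ACM}, vol.~64, 2017.

\bibitem{FGV17} V.~Feldman, C.~Guzm\'an, and S.~Vempala, ``Statistical query algorithms for mean vector estimation and stochastic convex optimization,'' in \emph{Proc. SODA}, 2017.

\bibitem{Forster02} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. System Sci.}, vol.~65, 2002.

\bibitem{Haussler95} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~69, 1995.

\bibitem{HW87} D.~Haussler and E.~Welzl, ``$\epsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.

\bibitem{Kearns98} M.~Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol.~45, 1998.

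\bibitem{Khas59} R.~Z. Khas'minskii, ``On positive solutions of the equation $\mathfrak{A}u+Vu=0$,'' \emph{Theory Probab. Appl.}, vol.~4, 1959.

\bibitem{PV26} S.~Patel and S.~Vempala, ``Tight bounds for learning polyhedra with a margin,'' arXiv:2604.14614, 2026.

\bibitem{Reyzin20} L.~Reyzin, ``Statistical queries and statistical algorithms: Foundations and applications,'' arXiv:2004.00557, 2020.

\bibitem{Rivest87} R.~L. Rivest, ``Learning decision lists,'' \emph{Machine Learning}, vol.~2, 1987.

\bibitem{Sherstov08} A.~A. Sherstov, ``Halfspace matrices,'' \emph{Comput. Complexity}, vol.~17, 2008.

\bibitem{Strassen87} V.~Strassen, ``Relative bilinear complexity and matrix multiplication,'' \emph{J. Reine Angew. Math.}, vol.~375/376, 1987.

\bibitem{Szorenyi09} B.~Sz\"or\'enyi, ``Characterizing statistical query learning: Simplified notions and proofs,'' in \emph{Proc. ALT}, 2009.

\end{thebibliography}

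\end{document}
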